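# LINEAR BOUNDS ON THE WHOLE SPACE FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT NON-IDENTICALLY DISTRIBUTED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

The linear bounds of van Zuijlen (1982) are extended to the whole of $\mathbb R^d$, $d\ge2$, for $N$ independent random vectors with continuous df's and arbitrary dependence between coordinates. For $\lambda\ge1$, the probability that the averaged df exceeds $\lambda$ times the empirical df at some point where the latter is positive is at most $C_dN^{\lfloor d/2\rfloor}\lambda^{\lceil d/2\rceil}e^{-\lambda}$. For large $N$ and $1\le\lambda\le\sqrt N$ this bound, truncated at 1, is attained by an i.i.d. sample up to a factor depending only on $d$. Distribution-dependent upper and lower linear bounds are given in terms of Kendall functions of order at most $\lfloor d/2\rfloor$. In the plane, van Zuijlen's upper linear bound is shown to hold everywhere, with smaller coefficients.

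*Key words and phrases.* Empirical distribution function, non-i.i.d. random vectors, linear bounds, Kendall distribution, empty orthants.

## 1. Introduction.

Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^d$ with continuous distribution functions (df's) $F_1,\dots,F_N$. Inequalities between vectors are understood coordinatewise. The empirical df and the averaged df are

$$\mathbb F_N(x)=N^{-1}\#\{n:X_n\le x\},\qquad \bar F_N(x)=N^{-1}\sum_{n=1}^NF_n(x).\tag{1.1}$$

Upper and lower *linear bounds* for $\mathbb F_N$ are tail estimates for, respectively,

$$U_N=\sup_{\mathbb F_N(x)>0}\frac{\mathbb F_N(x)}{\bar F_N(x)},\qquad L_N=\sup_{\mathbb F_N(x)>0}\frac{\bar F_N(x)}{\mathbb F_N(x)}.\tag{1.2}$$

In the theory of rank statistics they allow one to replace $\mathbb F_N$ by $\bar F_N$ inside an unbounded score function.

On the line, the i.i.d. distributions of these ratios were found by Daniels (1945) and Chang (1964). Non-i.i.d. bounds go back to van Zuijlen (1976). A recent theorem of Barber and Samworth (2025) gives $P(U_N>1/\beta)\le\beta+2\beta^2$ in that setting.

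For $d=2$, Theorems 2.4 and 2.6 of van Zuijlen (1982) control the two ratios at the observations and on certain random sets adjoining them. That paper gives no estimate for $U_N$ itself. For $L_N$ it announces, as joint work with Beirlant, a bound of order $N^2\lambda e^{-\lambda}$.

Weighted multivariate empirical df's of uniform-type i.i.d. samples were studied by Einmahl and Mason (1985) and Einmahl (1987). Alexander (1987) and Giné and Koltchinskii (2006) treat ratios over Vapnik–Červonenkis classes for i.i.d. samples, by means of a capacity function.

Our main result determines the worst case of the lower linear bound up to a constant factor. Let $\pi_N(\lambda)$ be the supremum of $P(L_N>\lambda)$ over all continuous $F_1,\dots,F_N$, and put

$$\Psi_N(\lambda)=N^{\lfloor d/2\rfloor}\lambda^{\lceil d/2\rceil}e^{-\lambda}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We prove that

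$$c\min\{1,\Psi_N(\lambda)\}\le\pi_N(\lambda)\le C\min\{1,\Psi_N(\lambda)\}.\tag{1.3}$$

The right-hand inequality holds for all $N$ and all $\lambda\ge1$. The left-hand one holds for $N\ge N_0(d)$ and $1\le\lambda\le\sqrt N$. It follows that the worst-case size of $L_N$ is

$$\lfloor d/2\rfloor\log N+\lceil d/2\rceil\log\log N+O_P(1).\tag{1.4}$$

The exponent $\lfloor d/2\rfloor$ is familiar in computational geometry, where the maximal number of maximal empty orthants among $n$ points is known to be of order $n^{\lfloor d/2\rfloor}$. See Boissonnat, Sharir, Tagansky and Yvinec (1998) and Kaplan, Rubin, Sharir and Verbin (2008). For i.i.d. samples, this count and the sampling method of Clarkson and Shor (1989) give the first term of (1.4). From that method we borrow the idea of summing over regions determined by a few observations, and Lemma 2.2 is a measure-theoretic relative of the orthant count. To our knowledge, the exact power of $\lambda$ in (1.3), the construction attaining it, and the distribution-dependent non-i.i.d. bounds below are new.

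Section 2 contains the upper linear bound (Part A) and the lower linear bound (Part B). Section 3 proves the left-hand inequality in (1.3) and derives (1.4). The proofs do not use the results quoted above.

## 2. Linear bounds on the whole space.

Let $\mu$ be the sum of the laws of $X_1,\dots,X_N$, and let $M=N\bar F_N$ be its df. The marginals of $\mu$ have no atoms, so $M$ extends continuously to $[-\infty,\infty]^d$. The coordinatewise maximum $x_1\vee\dots\vee x_r$ is called the *join* of $x_1,\dots,x_r$.

Let $\bar X_1,\bar X_2,\dots$ be i.i.d. with df $\bar F_N$. For $0<t\le1$ define the Kendall function of order $r$ and its normalized version by

$$K_r(t)=P\big(\bar F_N(\bar X_1\vee\dots\vee\bar X_r)<t\big),\qquad \gamma_r(t)=t^{-r}K_r(t),\tag{2.1}$$

with $K_0=\gamma_0=1$. Thus $K_1$ is the left-continuous Kendall distribution of $\bar F_N$ (Genest and Rivest, 1993), and $\gamma_1$ is essentially Alexander's capacity function for orthants.

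We use three elementary facts. First, if $E\subset(\mathbb R^d)^r$ is a Borel set invariant under permutations of the $r$ points, then

$$\sum_{|R|=r}P\big((X_n)_{n\in R}\in E\big)\le\mu^r(E)/r!.\tag{2.2}$$

Second, a sum $T$ of independent indicators satisfies

$$Eu^T\le\exp\{(u-1)ET\},\qquad u>0.\tag{2.3}$$

Third, write $y^{j,v}$ for $y$ with its $j$th coordinate replaced by $v$, and put

$$B_j(y,s)=\{z:\ z_i\le y_i\text{ for }i\ne j,\ \ M(y^{j,z_j})<s\}.$$

This set is an increasing union of orthants of mass less than $s$, so

$$\mu(B_j(y,s))\le s.\tag{2.4}$$

We also write $\rho(u)=ue^{1-u}$. Note that $\rho(u)<1$ for $u\ne1$.

**Lemma 2.1.** *For $0<t\le1$ and $r\ge0$ we have $\gamma_r(t)\le\gamma_{r+1}(t)$ and $\gamma_r(t)\le\gamma_1(t)^r\le t^{-r}$.*

**Proof.** Suppose that the join $y$ of $\bar X_1,\dots,\bar X_r$ satisfies $\bar F_N(y)<t$. For $r=0$ take $y=(-\infty,\dots,-\infty)$. For each $t'\in(\bar F_N(y),t)$, continuity provides $x\ge y$ with $\bar F_N(x)=t'$. With probability $t'$ we have $\bar X_{r+1}\le x$, and then $\bar F_N(y\vee\bar X_{r+1})<t$. Hence $K_{r+1}(t)\ge tK_r(t)$. The remaining assertion follows from $K_r\le K_1^r\le1$. □

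A member of a tuple of points *leads* coordinate $j$ if its $j$th coordinate is strictly larger than that of every other member. The tuple is *irredundant* if each member leads at least one coordinate. Put $f_0(s)=1$ and, for $r\ge1$,

$$f_r(s)=\frac1{r!}\,\mu^r\{\text{irredundant $r$-tuples whose join $y$ has }M(y)<s\}.\tag{2.5}$$

The next lemma is the reason why no Kendall function of order above $m$ is needed.

**Lemma 2.2.** *For $0\le r\le d$ and $0<s\le N$,*

$$f_r(s)\le(ds)^r\,\gamma_{r\wedge m}(s/N).\tag{2.6}$$

**Proof.** For $r\le m$ we have $f_r(s)\le N^rK_r(s/N)=s^r\gamma_r(s/N)$.

Let $r>m$, so that $2r>d$. In a tuple counted by $f_r(s)$, some member $z$ leads exactly one coordinate, say $j$. The other members form an irredundant tuple whose join $y$ has $M(y)<s$. The join of the full tuple is $y^{j,z_j}$, so $z\in B_j(y,s)$. Summing over the position of $z$ and over $j$, and using (2.4), we get

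$$r!\,f_r(s)\le r\,d\,s\,(r-1)!\,f_{r-1}(s).$$

Induction on $r$ gives (2.6). □

### Part A: *The upper linear bound.*

Let $\beta\in(0,1)$ and put

$$\kappa=NK_1(\beta/N),\qquad \Delta_i=K_1\big((i+1)\beta/N\big)-K_1(i\beta/N).$$

For $d=2$ and $\beta<1/2$, Theorem 2.4 of van Zuijlen (1982) bounds the probability that $\mathbb F_N>\bar F_N/\beta$ at some observation by

$$\kappa+N\sum_{i=1}^{N-1}\frac{14\beta}{i^2(1-2\beta)^4}\,\Delta_i.\tag{2.7}$$

We first show that the whole space can be covered in every dimension with the same leading term.

**Theorem 2.1.** *For $d\ge2$, $N\ge1$, $\beta\in(0,1)$ and continuous $F_1,\dots,F_N$,*

$$1-e^{-\kappa}\le P(U_N>1/\beta)\le\kappa+\sum_{k=2}^N(1+dk)^{d-1}(e\beta)^k\,\gamma_{k\wedge m}(k\beta/N).\tag{2.8}$$

**Proof.** Let $H_k$ be the event that some $k$ observations have a join at which $M<k\beta$. Then

$$\{U_N>1/\beta\}=H_1\cup\dots\cup H_N.$$

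The numbers $p_n=P(M(X_n)<\beta)$ sum to $\kappa$. Hence $P(H_1)=1-\prod_n(1-p_n)$ lies between $1-e^{-\kappa}$ and $\kappa$.

Let $k\ge2$ and $s=k\beta$. Consider a $k$-tuple with $M<s$ at its join. We may disregard tuples with ties in a coordinate, since they form a $\mu^k$-null set. The members that lead one of the first $d-1$ coordinates form an irredundant $r$-tuple, where $1\le r\le k\wedge(d-1)$. Its join $y$ has $M(y)<s$, and all the other members lie in $B_d(y,s)$. By (2.2), (2.4) and the two lemmas,

$$P(H_k)\le\frac1{k!}\sum_{r=1}^{k\wedge(d-1)}\binom kr r!\,f_r(s)\,s^{k-r}
\le\frac{s^k}{k!}\,\gamma_{k\wedge m}(s/N)\sum_{r=1}^{d-1}(dk)^r.$$

The last sum is at most $(1+dk)^{d-1}$, and $s^k/k!\le(e\beta)^k$. □

In the plane there is a version that can be compared with (2.7) term by term.

**Theorem 2.2.** *For $d=2$, $N\ge1$, $\beta\in(0,1)$ and continuous $F_1,\dots,F_N$,*

$$P(U_N>1/\beta)\le\kappa+N\sum_{i=1}^{N-1}\frac{\rho(\beta)^{i+1}}{\beta(1-\rho(\beta))}\,\Delta_i.\tag{2.9}$$

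*For $\beta<1/2$, each coefficient of $\Delta_i$ is smaller than the corresponding coefficient in (2.7).*

**Proof.** Write $\rho=\rho(\beta)$. Suppose that $H_k$ occurs and $H_1$ does not. Among the $k$ observations concerned, let $X_n$ have the largest first coordinate. Then $\beta\le M(X_n)<k\beta$, and at least $k-1$ other observations lie in $B_2(X_n,k\beta)$.

Given $X_n$, the number $T$ of other observations in this set is a sum of independent indicators with mean at most $k\beta$. By (2.3),

$$P(T\ge k-1\mid X_n)\le\beta^{k-1}e^{k(1-\beta)}=\rho^k/\beta.$$

If $i\beta\le M(X_n)<(i+1)\beta$, only values $k\ge i+1$ are possible. Summing over $k$, $i$ and $n$ gives (2.9).

For the comparison, note that

$$i^2\rho^{i-1}\le\sum_{l\ge1}l^2\rho^{l-1}=\frac{1+\rho}{(1-\rho)^3}.$$

It therefore suffices to check that

$$e^2\cdot(1+\rho)e^{-2\beta}\cdot\Big(\frac{1-2\beta}{1-\rho}\Big)^4<14.$$

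We have $(1+\rho)e^{-2\beta}\le(1+e\beta)e^{-2\beta}<1.05$, the middle expression being largest at $\beta=\frac12-\frac1e$. Also, $\rho\le e\beta/(1+\beta)$ gives

$$(1+\beta)\{1.15(1-\rho)-(1-2\beta)\}\ge0.15-0.98\beta+2\beta^2>0.$$

Finally, $e^2\cdot1.05\cdot1.15^4<13.6$. □

### Part B: *The lower linear bound.*

Write $\lambda=1/\beta$. For $d=2$ and $\lambda\ge3$, Corollary 2.5 of van Zuijlen (1982) bounds the probability of a violation on his random sets by $15N\lambda e^{-\lambda}$. For the whole plane and $\lambda\ge4$, his Corollary 2.7 states

$$P(L_N>\lambda)\le\{30\lambda+41N(N-1)\}\lambda e^{-\lambda}.\tag{2.10}$$

To improve on (2.10), we move a violating point to a prescribed level of $M$. The level then fixes one coordinate, and at most $d-1$ observations fix the others.

**Theorem 2.3.** *For $d\ge2$, $N\ge1$, $\lambda>1$ and continuous $F_1,\dots,F_N$,*

$$P(L_N>\lambda)\le\sum_{1\le k<N/\lambda}(1+edk\lambda)^{d-1}\,\rho(\lambda)^k\,\gamma_m(k\lambda/N).\tag{2.11}$$

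*For $d=2$ we have, more precisely,*

$$P(L_N>\lambda)\le\sum_{1\le k<N/\lambda}\{1+eNK_1(k\lambda/N)\}\,\rho(\lambda)^k.\tag{2.12}$$

**Proof.** If $L_N>\lambda$, then for some integer $k$ with $1\le k<N/\lambda$ there is a point at which $N\mathbb F_N=k$ and $M>k\lambda$. Fix $k$ and put $s=k\lambda$. Let $S(x)$ be the number of observations that are strictly smaller than $x$ in every coordinate, and define

$$D=\{x\in[-\infty,\infty]^d:\ M(x)\ge s,\ S(x)\le k\}.$$

We shall bound $P(D\ne\varnothing)$.

The set $D$ is compact, because $M$ is continuous and $S$ is lower semicontinuous. Suppose it is nonempty. Among its points with the smallest last coordinate, let $x$ be the lexicographically largest. No coordinate of $x$ equals $-\infty$, since $M(x)>0$. As $S$ is nondecreasing, the minimality of $x_d$ implies

$$x_d=\min\{v:M(x_1,\dots,x_{d-1},v)\ge s\}.\tag{2.13}$$

Let $J=\{j<d:x_j<\infty\}$ and $r=|J|$. For $j\in J$, any increase of $x_j$ takes $x$ out of $D$. It cannot decrease $M$, so it must increase $S$. Hence there is an observation $X_{n_j}$ whose $j$th coordinate equals $x_j$ and whose other coordinates are strictly smaller than those of $x$.

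The indices $n_j$ are distinct, and $X_{n_j}$ leads coordinate $j$ among these $r$ observations. They therefore form an irredundant tuple. If $r\ge1$, their join $y$ satisfies $y\le x$ and $y_d<x_d$, so $M(y)<s$ by (2.13).

Moreover, $x$ is a measurable function of $J$ and this tuple. Indeed, $x_j=y_j$ for $j\in J$, $x_j=\infty$ for the remaining $j<d$, and $x_d$ is given by (2.13).

Now fix $J$ and a set $R$ of $r$ indices, and condition on $(X_n)_{n\in R}$. Construct $x$ by the rule just described, discarding tuples for which the set in (2.13) is empty. Let $T$ be the number of observations with index outside $R$ that lie strictly below $x$. The boundary of the orthant is $\mu$-null, so $T$ is a sum of independent indicators with mean at least $M(x)-r\ge s-r$. By (2.3), the conditional probability that $T\le k$ is at most

$$\lambda^k\exp\{-(s-r)(1-1/\lambda)\}\le e^r\rho(\lambda)^k.$$

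Summing over $J$ and $R$ and using (2.2), we obtain

$$P(D\ne\varnothing)\le\rho(\lambda)^k\sum_{r=0}^{d-1}\binom{d-1}re^rf_r(s).\tag{2.14}$$

By Lemmas 2.1 and 2.2, the sum in (2.14) is at most $(1+eds)^{d-1}\gamma_m(s/N)$. For $d=2$ it equals $1+eNK_1(s/N)$. Summation over $k$ completes the proof. □

**Corollary 2.1.** *For $d\ge2$, $N\ge1$, $\lambda\ge1$ and continuous $F_1,\dots,F_N$,*

$$P(L_N>\lambda)\le C\,\Psi_N(\lambda).\tag{2.15}$$

*For $d=2$ and $\lambda\ge3$,*

$$P(L_N>\lambda)\le14N\lambda e^{-\lambda}.\tag{2.16}$$

**Proof.** For $\lambda<2$, (2.15) is trivial when $C$ is large enough. For $\lambda\ge2$ we have $\rho(\lambda)\le2/e$, so $\sum_kk^{d-1}\rho(\lambda)^k\le C\lambda e^{-\lambda}$. Since $\gamma_m(k\lambda/N)\le(N/\lambda)^m$, (2.15) follows from (2.11).

For $\lambda\ge3$, the sum in (2.12) is empty unless $N\ge4$. In that case it is at most

$$\frac{e(1+eN)}{1-3e^{-2}}\,\lambda e^{-\lambda}\le14N\lambda e^{-\lambda}.\qquad\square$$

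**Remark 2.1.** Inequality (2.16) removes a factor $N$ from (2.10). It also covers the whole plane with a bound smaller than the one previously available on the random sets.

Van Zuijlen's Theorem 2.6 involves only the increments of $K_1$ above $\lambda/N$, whereas (2.12) involves $K_1$ itself. This difference cannot be avoided on the whole plane. If $X_n=(V_n,-V_n)$ with i.i.d. uniform $V_n$, all those increments vanish, yet $P(L_N>\lambda)>0$ for $N>\lambda$.

When the Kendall functions are regular, the first terms of (2.8) and (2.11) dominate.

**Corollary 2.2.** *Suppose in addition that, for some constant $g$, $\gamma_m(u)\le g\gamma_1(t)$ whenever $0<t\le u\le1$. Then, for $0<\beta\le1/3$ and $2\le\lambda\le N$,*

$$1-e^{-\kappa}\le P(U_N>1/\beta)\le\kappa(1+Cg\beta),\qquad P(L_N>\lambda)\le Cg\,\gamma_1(\lambda/N)\,\lambda^de^{-\lambda}.$$

*The hypothesis holds with $g=1$ if $d\le3$ and $K_1$ is concave. It holds with $g=m^{d-1}$ if $\bar F_N$ is the product of its marginals.*

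**Proof.** Insert the hypothesis in (2.8) and (2.11), and use Lemma 2.1 and $\kappa=\beta\gamma_1(\beta/N)$. If $K_1$ is concave, then $\gamma_1$ is nonincreasing, and $m=1$ for $d\le3$. In the product case, $-r\log\bar F_N(\bar X_1\vee\dots\vee\bar X_r)$ has the gamma distribution with shape $d$. Hence

$$\gamma_r(t)=\sum_{i=0}^{d-1}\frac{(r\log(1/t))^i}{i!},$$

which is nonincreasing in $t$ and at most $r^{d-1}\gamma_1(t)$. □

Since $\beta\le\kappa$, the corollary gives $P(U_N>1/\beta)\sim\kappa$ as $\kappa\to0$ with $g$ and $d$ fixed. This is a multivariate counterpart of Daniels' formula.

## 3. Sharpness of the lower bound.

The standard configuration with many empty orthants consists of $m$ antidiagonal lines in complementary coordinate planes. An orthant cuts an arbitrary interval out of each line. Taken alone, however, this configuration produces long gaps that are shared by many orthants. We separate these orthants by adding mass that depends jointly on the coarse positions of all $m$ intervals.

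**Theorem 3.1.** *For each $d\ge2$ and each $N\ge N_0(d)$ there is an absolutely continuous df on $\mathbb R^d$ for which an i.i.d. sample of size $N$ satisfies*

$$P(L_N>\lambda)\ge\Big(1+\frac C{\sqrt N}+\frac C{\Psi_N(\lambda)}\Big)^{-1},\qquad m\log N\le\lambda\le\sqrt N.\tag{3.1}$$

**Proof.** Throughout the proof, $N$ is large in terms of $d$. Put $\theta=1/(4m)$ and

$$q=\lfloor N^{1/(3m)}\rfloor,\qquad w=\Big\lfloor\frac N{2mq}\Big\rfloor,\qquad \ell_0=\lceil(1-\theta)\log N\rceil,\qquad b_0=\lceil(m-\tfrac12)\theta\log N\rceil.$$

Let $b_1=b_0$ if $d$ is even, and $b_1=\lfloor\sqrt N\rfloor+1$ if $d$ is odd. Divide $\{1,\dots,qw\}$ into the $q$ *blocks* $\{(a-1)w+1,\dots,aw\}$, $1\le a\le q$.

*The distribution.* We place labelled sites in $\mathbb Z^d$, allowing several sites at the same location.

- For $1\le i\le m$ and $1\le u\le qw$, the *line site* $(i,u)$ has coordinates $2i-1$ and $2i$ equal to $u$ and $-u$. Its other coordinates equal $-N$.
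- For $a\in\{1,\dots,q\}^m$ and $1\le v\le b_1$, the *cell site* $(a,v)$ has coordinates $2i-1$ and $2i$ equal to $(a_i-1)w+1$ and $-a_iw$, for each $i\le m$. If $d$ is odd, its last coordinate is $v$.

These sites number at most $N/2+N^{1/3}(\sqrt N+1)\le N$. Add sites at $(2N,\dots,2N)$ until there are exactly $N$.

To generate an observation, choose a site uniformly and subtract an independent vector uniformly distributed on $(0,1)^d$. The resulting law has a density. For $x\in\mathbb Z^d$, the observation is $\le x$ exactly when its site is $\le x$.

*A family of orthants.* Choose $a\in\{1,\dots,q\}^m$, an integer interval $I_i$ inside block $a_i$ for each $i\le m$, and an integer $b\in[b_0,b_1]$. Define $x$ by

$$x_{2i-1}=\max I_i,\qquad x_{2i}=-\min I_i,$$

with $x_d=b$ if $d$ is odd. A cell site $(a',v)$ can be $\le x$ only if block $a_i'$ meets $I_i$ for every $i$, that is, only if $a'=a$. The set of sites $\le x$ is therefore

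$$A=\{(i,u):i\le m,\ u\in I_i\}\cup\{(a,v):v\le b\}.$$

Let $h=\lfloor\lambda\rfloor+1$. Let $\mathcal A$ be the family of all such sets with $|A|=h$ and $|I_i|\ge\ell_0$ for every $i$. Since $h\ge m\log N$,

$$h-m\ell_0-b_0\ge h-(m-\theta/2)\log N-m-1\ge ch.$$

This surplus can be shared freely among the $m$ interval lengths and, when $d$ is odd, the number $b$. There are thus $d-m$ parts and at least $ch^{d-m-1}$ ways of sharing it. Since $h\le w/2$, an interval of given length has at least $qw/2\ge cN$ positions. Consequently

$$|\mathcal A|\ge cN^mh^{d-m-1}.\tag{3.2}$$

Let $E_A$ be the event that exactly one observation chooses a site in $A$, and put $Z=\sum_{A\in\mathcal A}1_{E_A}$. On $E_A$ we have $\mathbb F_N(x)=1/N$ and $\bar F_N(x)=h/N$. Hence $Z>0$ implies $L_N>\lambda$. Since $h\le\sqrt N+1$,

$$p:=P(E_A)=h(1-h/N)^{N-1}\ge che^{-h},$$

and (3.2) gives

$$EZ\ge c\,\Psi_N(\lambda).\tag{3.3}$$

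*The second moment.* For $A,A'\in\mathcal A$ let $\delta=|A\setminus A'|=|A'\setminus A|$. On $E_A\cap E_{A'}$, the union $A\cup A'$ receives either a single observation, lying in $A\cap A'$, or two observations, one in each difference. Using $1-(h+\delta)/N\le(1-h/N)(1-\delta/N)$, we find

$$P(E_A\cap E_{A'})\le(h-\delta+\delta^2)(1-h/N)^{N-2}(1-\delta/N)^{N-2}.\tag{3.4}$$

If $A$ and $A'$ are disjoint, then $\delta=h$ and the right side equals $p^2(1-h/N)^{-2}$. In all cases it is at most $Cp(1+\delta)e^{-\delta}$. With

$$\eta=\frac1{16m^2},\qquad\tau=\frac{1-\eta}2,$$

the latter is at most $Cp\,e^{-\tau|A\triangle A'|}$. We claim that, for every $A\in\mathcal A$,

$$\sum_{A'\in\mathcal A:\ A'\cap A\ne\varnothing}e^{-\tau|A\triangle A'|}\le C.\tag{3.5}$$

Let $A'$ have parameters $a'$, $I_1',\dots,I_m'$ and $b'$. The intervals determine $a'$. The summand is the product of the weights $e^{-\tau|I_i\triangle I_i'|}$ and a weight coming from the cell sites. We sum these factors separately, dropping the restriction $|A'|=h$.

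If $I_i'$ meets $I_i$, then $|I_i\triangle I_i'|$ is the sum of the distances between corresponding endpoints. All such intervals together therefore have weight at most $C$.

If $I_i'$ is disjoint from $I_i$, then $|I_i\triangle I_i'|=|I_i|+|I_i'|$. Such intervals with a given left endpoint have total weight at most

$$Ce^{-2\tau\ell_0}\le CN^{-1+\theta+\eta}.$$

Now $w\le CN^{1-1/(3m)}$ and $\theta+\eta<1/(3m)$. Hence the intervals $I_i'$ inside block $a_i$ have total weight at most $C$, and all intervals $I_i'$ have total weight at most $CN^{\theta+\eta}$.

If $a'=a$, the cell weight is $e^{-\tau|b-b'|}$, whose sum over $b'$ is at most $C$. These terms contribute at most $C$ to (3.5).

If $a'\ne a$, the cell weight is $e^{-\tau(b+b')}$, whose sum over $b'$ is at most $Ce^{-2\tau b_0}$. In this case $A'$ can meet $A$ only in a line site, so $a_i'=a_i$ for some $i$. These terms contribute at most

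$$CN^{(m-1)(\theta+\eta)-(1-\eta)(m-1/2)\theta}\le CN^{-\theta/2+m\eta}=CN^{-\theta/4}.$$

This proves (3.5).

Combining (3.4) and (3.5), we obtain

$$EZ^2\le(1-h/N)^{-2}(EZ)^2+C\,EZ.$$

The inequality $P(Z>0)\ge(EZ)^2/EZ^2$ and (3.3) now give (3.1). □

**Corollary 3.1.** *For $d\ge2$, $N\ge N_0(d)$ and $1\le\lambda\le\sqrt N$, both inequalities in (1.3) hold. The lower one is attained by i.i.d. observations with a density that does not depend on $\lambda$.*

**Proof.** The upper inequality follows from (2.15). The lower one follows from (3.1) when $\lambda\ge m\log N$. For smaller $\lambda$, use monotonicity in $\lambda$ and $\Psi_N(m\log N)\ge1$. □

**Corollary 3.2.** *Fix $d\ge2$, and let $\lambda_N=\lfloor d/2\rfloor\log N+\lceil d/2\rceil\log\log N$.*

(i) *For every array of continuous df's, $(L_N-\lambda_N)^+$ is bounded in probability. For the samples of Theorem 3.1, $L_N-\lambda_N$ is bounded in probability.*

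(ii) *Let $K>0$ and $\varepsilon\ge0$. Then $\pi_N(K\log N)\le N^{-1-\varepsilon}$ for all large $N$ if and only if $K>\lfloor d/2\rfloor+1+\varepsilon$.*

**Proof.** For fixed $z$ we have $\Psi_N(\lambda_N+z)\to m^{d-m}e^{-z}$, so (i) follows from (2.15) and (3.1). Part (ii) follows from Corollary 3.1 and

$$\Psi_N(K\log N)=N^{m-K}(K\log N)^{d-m}.\qquad\square$$

For $d=2$, part (ii) identifies exactly the admissible constants in Corollary 2.8 of van Zuijlen (1982).

**Remark 3.1.** The order $m$ of the Kendall function in (2.11) cannot be lowered, even at the cost of a factor depending on $d$. Replacing $\gamma_m$ by $\gamma_{m-1}$ would give $\pi_N(\lambda)\le C(\lambda/N)\Psi_N(\lambda)$ for $\lambda\ge2$. For large $N$ this contradicts Corollary 3.1 at $\lambda=\lambda_N$. We have not determined the best constants in (1.3), nor the order of $\pi_N(\lambda)$ for $\lambda>\sqrt N$.
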